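\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\rng}[1]{\llbracket #1\rrbracket}
\newcommand{\mm}[1]{\langle #1\rangle}
\newcommand{\R}{\mathrm{R}}
\newcommand{\BR}{\underline{\mathrm{R}}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator{\Syn}{Syn}

\title{On Recovering Low-Rank Matrices from the Fewest Measurements\\ in $\widetilde O(nr^{\omega-1})$ Time}
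\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of an $n\times n$ matrix of rank $\le r$ from deterministic, non-adaptive linear measurements. Forbes and Shpilka reduced this problem to sparse recovery. They obtained explicit sets of $4r(n-r)$ measurements, which is the minimum possible over algebraically closed fields, and a recovery algorithm using $O(rn^2+r^3n)$ field operations.

We recover a factorization of the matrix from the same measurements, deterministically, in $\tO(nr^{\omega-1})$ field operations, where $\omega$ is any feasible exponent for matrix multiplication. The algorithm works over every field with at least $2n$ elements, and the measurements can be all sparse or all of rank one. We also prove a matching lower bound. Over an infinite field, every algebraic algorithm that factors the matrix from these measurements needs $\Omega(nr^{\omega_0-1})$ operations, where $\omega_0$ is the infimum of the feasible exponents.

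The general reduction becomes nearly linear in $n$ as well. Any scheme that recovers $2r$-sparse vectors from $t$ measurements in time $\tau$ yields low-rank recovery from fewer than $2nt$ measurements in time $\tO(nrt+n\tau)$, in place of $O(n^2t+n\tau)$. A variant calls the sparse-recovery algorithm only $r$ times.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Let $M=UV^\top$ be an unknown $n\times n$ matrix, where $U$ and $V$ have $r$ columns. Suppose that we are told the values $\vec{a}^\top M\vec{b}$ for a list of pairs $(\vec{a},\vec{b})$ fixed in advance. A well-chosen list of about $4nr$ pairs determines every such $M$, and a factorization of $M$ consists of only $2nr$ numbers. For small $r$, then, both the question and its answer are much shorter than the matrix. How fast can one pass from the first to the second? In particular, is it necessary to compute the $n^2$ entries of $M$ on the way?

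We show that it is not. For the standard optimal list of measurements we determine the cost of the problem, up to factors polylogarithmic in $n$ and subpolynomial in $r$. It is the cost of multiplying $n/r$ pairs of $r\times r$ matrices. Before stating the results we review the two lines of work to which they belong.

\subsection{Low-Rank Recovery and Sparse Recovery}

A \emph{measurement} of a matrix is a linear form in its entries. \emph{Low-rank recovery} asks for a fixed set of measurements, and an algorithm that reconstructs every matrix of rank $\le r$ from their values. \emph{Sparse recovery} is the same problem for vectors with few non-zero entries. We consider the exact versions of these problems, which make sense over every field.

The main theorem of Forbes and Shpilka~\cite[Theorem~7.19]{FS12} reduces the first problem to the second. Take $t$ measurements from which $2r$-sparse vectors of length $n$ can be recovered in time $\tau$, and apply them to each of the $2n-1$ antidiagonals of $M$. Then $M$ can be recovered in time $O(n^2t+n\tau)$, which is $O(rn^2+n\tau)$ when $t=O(r)$. With Reed--Solomon parity checks as the measurements, this gives $4r(n-r)$ measurements and time $O(rn^2+r^3n)$. After a change of basis, all of these measurements have rank one. No smaller set works over an algebraically closed field, because the kernel must meet the variety of matrices of rank $\le 2r$ only in zero, and that variety has dimension $4r(n-r)$; see Roth~\cite{Rot91}.

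The term $r^3n$ disappears if one uses the Berlekamp--Massey algorithm. The quadratic term comes from the reduction itself, which row-reduces the entire matrix. Random measurements avoid it: over a large field, a matrix fixed in advance is quickly factored from $r$ random combinations of its rows and $r$ of its columns. That method fails on some matrices, however, and applications such as white-box adversarial streaming~\cite{FJW24} need a scheme that works for all of them.

The paper~\cite{FS12} also constructs hitting sets for tensors. That direction has seen much progress, for example in~\cite{FS13,BLM26}, and we do not pursue it here.

\subsection{Rank-Metric Codes and Skew Polynomials}

The kernel of a low-rank-recovery set is a code that corrects errors of rank $\le r$, and recovery is syndrome decoding of this code. The kernel of the measurements above is the diagonal code of Roth~\cite{Rot91}, who later gave another decoder for it~\cite{Rot18}. To our knowledge, the bound $O(rn^2)$ has not been improved for these codes.

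Fast decoders are known for Gabidulin codes~\cite{Gab85} and their relatives~\cite{CL17,PW18,BJPR21}. These codes have only $2nr$ parity checks and have been used for low-rank recovery~\cite{MPB16}. They need a cyclic field extension of degree at least $n$, so they are unavailable over $\mathbb{R}$ and $\mathbb{C}$ for $n>2$. Their decoders rest on arithmetic with skew polynomials, whose complexity is studied in~\cite{CL17,CY24,YCQ26}. We use skew polynomials too, but with truncated power series as coefficients. Since these do not form a field, the Euclidean algorithm is not available to us.

\subsection{Our Results}

We state the results here for square matrices. The algorithms are deterministic, succeed on every matrix of rank $\le r$, and output $U,V\in\F^{n\times r}$ with $UV^\top=M$. Field operations have unit cost, as in~\cite{FS12}.

\paragraph{The Reduction to Sparse Recovery}
Our first result lowers the overhead of the Forbes--Shpilka reduction by a factor of about $n/r$, with no change in the number of measurements.

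\begin{theorem*}[Theorem~\ref{thm:reduction}]
Over any field, suppose that $2r$-sparse vectors of length $n$ can be recovered from $t$ measurements in time $\tau$. Then $n\times n$ matrices of rank $\le r$ can be recovered from $(2n-1)t$ measurements, each $n$-sparse, in time $\tO(nrt+n\tau)$. They can also be recovered in time $\tO(ntr^{\omega-1}+r\tau)$.
\end{theorem*}

The second bound is nearly linear in $n$, for small $r$ and $t$, even when the sparse-recovery algorithm takes time linear in the length of the vector.

\paragraph{Recovery from the Fewest Measurements}
With Reed--Solomon parity checks the reduction leads to time $\tO(nr^2)$. Our main result uses the algebraic structure of these checks to do better.

\begin{theorem*}[Theorem~\ref{thm:main}]
Let $r\le n/2$ and $|\F|\ge 2n$. Every $n\times n$ matrix of rank $\le r$ can be recovered from the $4r(n-r)$ measurements of Forbes and Shpilka, in either their sparse or their rank-one form, in time $\tO(nr^{\omega-1})$.
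\end{theorem*}

Compared with $O(rn^2)$, the time drops from $n^2$ to $\tO(n)$ for constant $r$, and from $n^3$ to $\tO(n^\omega)$ for $r=\Theta(n)$. The saving is polynomial at every rank in between. One may take $\omega=2.372$~\cite{ADV25}, and a recent preprint~\cite{Ope26} allows any $\omega>9/4$ over $\mathbb{C}$.

Section~\ref{sec:consequences} derives four consequences: recovery over small fields, faster decoding of Roth's codes, deterministic factorization of sparse matrices under a promise on the rank, and recovery when a constant fraction of the measured values are wrong.

\paragraph{A Matching Lower Bound}
The running time above is essentially the best possible for these measurements, whatever the exponent $\omega_0$ of matrix multiplication turns out to be.

\begin{theorem*}[Theorem~\ref{thm:lower}]
Let $r\le n/2$ and let $\F$ be infinite. Every algebraic computation tree that factors all $n\times n$ matrices of rank $\le r$ from these measurements makes at least $nr^{\omega_0-1}/120$ multiplications and divisions on some input.
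\end{theorem*}

\subsection{Proof Overview}

\paragraph{The Reduction}
We keep the central idea of~\cite{FS12}: process the antidiagonals in order, and use the earlier ones to make the next one sparse. Forbes and Shpilka achieve sparsity by row operations. We instead write $M$ as a sum of $r$ products $u_a(x)v_a(y)$, each shifted to start at its own pivot, and subtract the products of the parts of $u_a$ and $v_a$ found so far. The next antidiagonal of the difference holds one new coefficient of each factor, together with any new pivots. The corrections to later measurements are now convolutions, so they can be batched by the divide-and-conquer method of on-line multiplication~\cite{FS74,Hoe02}.

\paragraph{Reed--Solomon Measurements}
Here each batch asks for the sums $\sum_a\gamma_a^\ell p_a(x)v_a(g^\ell x)\bmod x^L$, for all $\ell<2r$. The scalars $\gamma_a$ record the positions of the pivots. These positions are arbitrary, and $L$ may be far smaller than $r$, so the sums are not directly a product of square matrices. However, their generating function is a sum of $r$ first-order fractions in a ring of skew polynomials. We add these fractions along a binary tree. Distinct pivots make the denominators coprime modulo $x$, which lets us find common denominators by $x$-adic lifting.

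\paragraph{The Lower Bound}
We expand a decoder to second order around a generic input. This shows that it implicitly computes $\lambda(AB^\top)$, for arbitrary $n\times r$ matrices $A$ and $B$ and for all $\lambda$ in a space of measurements of dimension at least $r(2n-r)$. We cannot choose this space. But a non-zero Reed--Solomon codeword has few zeros, and so every such space degenerates to a set of entries of $AB^\top$ near the main diagonal. These entries include a constant fraction of the outputs of about $n/r$ independent matrix products, and Sch\"onhage's inequality applies.

\section{Notation}

We write $\rng{n}=\{0,\ldots,n-1\}$, and index rows and columns from zero. Throughout, $m\ge n\ge 2r\ge 2$, and $M\in\F^{n\times m}$ has rank $\le r$. We identify $M$ with the polynomial
\[f(x,y)=f_M(x,y)=\sum_{i,j}M_{i,j}x^iy^j.\]
If $h(x,y)$ has degree $<m$ in $y$, its \emph{$k$-diagonal} $h^{(k)}\in\F^m$ is the vector whose $j$-th entry is the coefficient of $x^{k-j}y^j$ in $h$. Thus diagonals are always indexed by columns. Given $H\in\F^{t\times m}$, the \emph{$k$-th syndrome} of $h$ is
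\[\Syn_k(h)=Hh^{(k)}\in\F^t.\]
Each coordinate of $\Syn_k(f)$ is a measurement of $M$ involving at most $n$ entries. The rank and the sparsity of a measurement are those of its coefficient matrix.

Time counts field operations, zero tests and operations on indices. The notation $\tO$ hides factors polylogarithmic in the parameters. We let $\omega\in[2,3]$ be any constant such that $s\times s$ matrices over $\F$ can be multiplied in time $O(s^\omega)$, and $\omega_0$ is the infimum of these constants.

\section{Preliminaries}

The following notion is from~\cite{FS12}. In coding terms it is decoding from errors and erasures.

\begin{definition}
A matrix $H\in\F^{t\times m}$ allows \textbf{$r$-advice-sparse recovery} if, for every $E\subseteq\rng{m}$ with $|E|\le 2r$, each vector $\vec{e}\in\F^m$ with at most $r-|E|/2$ non-zero entries outside $E$ is determined, among such vectors, by $H\vec{e}$. A recovery algorithm takes $E$ and $H\vec{e}$, and lists the non-zero entries of $\vec{e}$.
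\end{definition}

These vectors are $2r$-sparse, so any scheme for $2r$-sparse recovery qualifies. Taking $|E|=2r$ shows that $t\ge 2r$.

We use the following standard algorithms, which work over every field.

\begin{fact}\label{fact:alg}
\begin{enumerate}
\item In time $\tO(s)$ one can multiply and divide polynomials of degree $\le s$, compute their gcd with B\'ezout coefficients, invert a unit modulo $x^s$, and evaluate or interpolate a polynomial of degree $<s$ at $s$ distinct points~\cite{GG13}.
\item The minimal polynomial of a linearly recurrent sequence of order $\le s$ can be computed from its first $2s$ terms in time $\tO(s)$~\cite{GG13}.
\item For distinct $\gamma_1,\ldots,\gamma_s$, the power sums $\sum_ae_a\gamma_a^\ell$, $\ell\in\rng{t}$, can be computed in time $\tO(s+t)$. Conversely, the $e_a$ can be computed from the first $s$ power sums in time $\tO(s)$~\cite{BLS03}.
\item In time $\tO(s)$ one can recover a polynomial of degree $<s$ from its values at $2s$ distinct points, at most a quarter of which are wrong~\cite{Gao03}.
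\item A linear system with $t$ equations and $s\le t$ unknowns can be solved, or found inconsistent, in time $\tO(ts^{\omega-1})$~\cite{IMH82}.
\end{enumerate}
\end{fact}

For the lower bound we need the rank $\R(T)$ and the border rank $\BR(T)\le\R(T)$ of a bilinear map $T$; see~\cite{BCS97}. Border rank is subadditive, is submultiplicative under tensor products, and does not increase under restriction or degeneration. We write $\mm{a,b,c}$ for the product of an $a\times b$ matrix and a $b\times c$ matrix. The next fact is a special case of the asymptotic sum inequality.

\begin{fact}[Sch\"onhage~\cite{Sch81}]\label{fact:sch}
The direct sum of $p$ copies of $\mm{s,s,s}$ has border rank at least $ps^{\omega_0}$.
\end{fact}

\subsection{Paper Outline}

Section~\ref{sec:reduction} gives the general reduction. Section~\ref{sec:twisted} develops the algebraic subroutine, and Section~\ref{sec:main} combines the two into the main theorem. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:discussion} lists open questions.

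\section{A Faster Reduction to Sparse Recovery}\label{sec:reduction}

We first choose a factorization of $M$ that can be learned one diagonal at a time. We then schedule the computation so that $M$ itself is never formed.

\subsection{Truncated Factorizations}

The factorization is the one produced by Gaussian elimination. It is a form of the Bruhat decomposition (see~\cite{DPS17}).

\begin{lemma}\label{lem:normal}
If $M$ has rank $\rho$, then
\[f(x,y)=\sum_{a=1}^{\rho}x^{i_a}y^{j_a}u_a(x)v_a(y),\]
where
\begin{enumerate}
\item the $i_a\in\rng{n}$ are distinct, and the $j_a\in\rng{m}$ are distinct;
\item $u_a(0)\ne0$, $v_a(0)=1$, $\deg u_a<n-i_a$ and $\deg v_a<m-j_a$;
\item if $i_a<i_b$, then the coefficient of $y^{j_a}$ in $y^{j_b}v_b(y)$ is zero.\label{item:gauge}
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $M\neq0$. Let $i$ be its first non-zero row, and let $j$ be the position of the first non-zero entry in that row. Let $\vec{c}$ be column $j$, and let $\vec{w}^\top$ be row $i$ divided by $M_{i,j}$. These are the coefficient vectors of polynomials $x^iu(x)$ and $y^jv(y)$ with $u(0)\ne0$ and $v(0)=1$. The matrix $M-\vec{c}\vec{w}^\top$ has rank $\rho-1$. Its rows $0,\ldots,i$ vanish, and so do its column $j$ and every column that vanished in $M$. Now repeat on this matrix. Later terms start in later rows and vanish in column $j$, which gives all three properties.
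\end{proof}

Fix such a decomposition. We call $(i_a,j_a)$ a \emph{pivot} and put $k_a=i_a+j_a$. The coefficients of $u_a$ and $v_a$ are written $u_{a,c}$ and $v_{a,c}$.

\begin{definition}
For $k>k_a$ let $u_a^{[k]}=u_a\bmod x^{k-k_a}$ and $v_a^{[k]}=v_a\bmod y^{k-k_a}$. For $k\le k_a$ let both be zero. \textbf{State $k$} consists of the pivots with $k_a<k$, together with their polynomials $u_a^{[k]}$ and $v_a^{[k]}$. Put
\begin{align*}
f_k&=\sum_{k_a<k}x^{i_a}y^{j_a}u_a^{[k]}(x)v_a^{[k]}(y),\\
E_k&=\{j_a,\ k-i_a : k_a<k\}\cap\rng{m}.
\end{align*}
\end{definition}

State $0$ is empty, and for $k\ge n+m-1$ state $k$ is the whole factorization. The next lemma takes the place of the echelon-form lemma~\cite[Lemma~7.15]{FS12}.

\begin{lemma}\label{lem:step}
Let $\vec{e}=(f-f_k)^{(k)}$. Then
\begin{enumerate}
\item the non-zero positions of $\vec{e}$ outside $E_k$ are exactly the $j_c$ with $k_c=k$;
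\item $|E_k|\le2r$, and there are at most $r-|E_k|/2$ such positions;
\item given the non-zero entries of $\vec{e}$, state $k$ can be updated to state $k+1$ in time $\tO(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $d=k-k_a\ge1$. Every monomial of $u_a(x)v_a(y)-u_a^{[k]}(x)v_a^{[k]}(y)$ has degree at least $d$ in one of the variables. Its part of total degree $d$ is therefore $u_{a,d}x^d+u_{a,0}v_{a,d}y^d$. Terms with $k_a>k$ contribute nothing in total degree $k$. Hence the part of $f-f_k$ of total degree $k$ is
\begin{equation}\label{eq:diag}
\sum_{k_a<k}u_{a,k-k_a}\,x^{k-j_a}y^{j_a}
+\sum_{k_b<k}u_{b,0}v_{b,k-k_b}\,x^{i_b}y^{k-i_b}
+\sum_{k_c=k}u_{c,0}\,x^{i_c}y^{j_c}.
\end{equation}

\underline{(1):} The first two sums are supported in the columns $E_k$. If $k_c=k$ and $k_a<k$, then $j_c\ne j_a$ and $j_c=k-i_c\ne k-i_a$. So the terms of the third sum lie in distinct columns outside $E_k$, and they are non-zero.

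\underline{(2):} If state $k$ has $s$ pivots, then $|E_k|\le2s$ and at most $r-s$ pivots remain.

\underline{(3):} By (1), the entries outside $E_k$ give the new pivots and their coefficients $u_{c,0}$, while $v_{c,0}=1$. Within each of the first two sums in~\eqref{eq:diag}, the columns are distinct. Suppose that the two sums share a column, say $j_a=k-i_b$ with $k_a,k_b<k$. Then $i_b=k-j_a>i_a$, and Lemma~\ref{lem:normal}(\ref{item:gauge}) gives $v_{b,k-k_b}=0$.

It follows that $u_{a,k-k_a}=e_{j_a}$ whenever $k_a<k$. Moreover, $v_{b,k-k_b}$ is zero if $k-i_b$ is one of these $j_a$ or is at least $m$, and otherwise it equals $e_{k-i_b}/u_{b,0}$. We append these $O(r)$ coefficients to the stored polynomials.
\end{proof}

To apply the lemma we need syndromes of $f-f_k$, whereas we are given those of $f$. The following identity describes how $f_k$ changes over many diagonals at once.

\begin{lemma}\label{lem:batch}
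Let $k<k'$. The equations
\[x^{k_a}\bigl(u_a^{[k']}-u_a^{[k]}\bigr)=x^kp_a(x),\qquad
y^{k_a}\bigl(v_a^{[k']}-v_a^{[k]}\bigr)=y^kq_a(y)\]
define polynomials $p_a,q_a$ of degree $<k'-k$, and
\begin{equation}\label{eq:batch}
f_{k'}-f_k=x^k\sum_{k_a<k'}(y/x)^{j_a}\,p_a(x)\,v_a^{[k']}(y)
\;+\;y^k\sum_{k_a<k}(x/y)^{i_a}\,q_a(y)\,u_a^{[k]}(x).
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $x^{k_a}u_a^{[k]}$ consists of the terms of $x^{k_a}u_a$ of degree $<k$. Thus $x^kp_a$ consists of its terms with degree in $[k,k')$, and likewise for $q_a$. For~\eqref{eq:batch}, multiply the identity
\[u_a^{[k']}v_a^{[k']}-u_a^{[k]}v_a^{[k]}=\bigl(u_a^{[k']}-u_a^{[k]}\bigr)v_a^{[k']}+u_a^{[k]}\bigl(v_a^{[k']}-v_a^{[k]}\bigr)\]
by $x^{i_a}y^{j_a}$, and sum over $a$.
\end{proof}

\subsection{The Recovery Algorithm}

Let $N$ be the least power of two with $N\ge n+m-1$, so that $N<4m$. Algorithm~\ref{alg:solve} keeps the current state in global arrays of total size $O(mr)$. We start it in state $0$, with the call $\textsc{Solve}(0,N,(\Syn_c(f))_{c<N})$. The syndromes with $c>n+m-2$ are zero and need not be measured.

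\begin{algorithm}
\caption{Advance from state $k$ to state $k+L$, given $\vec{s}_c=\Syn_c(f-f_k)$ for $k\le c<k+L$}\label{alg:solve}
\begin{algorithmic}[1]
\Procedure{Solve}{$k$, $L$, $(\vec{s}_c)_{k\le c<k+L}$}
\If{$L=1$}
\State Recover $\vec{e}=(f-f_k)^{(k)}$ from $\vec{s}_k$ and $E_k$\label{line:leaf}
\State Update the state by Lemma~\ref{lem:step}
\Else
\State $k'\gets k+L/2$
\State \Call{Solve}{$k$, $L/2$, $(\vec{s}_c)_{k\le c<k'}$}
\State $\vec{d}_c\gets\Syn_c(f_{k'}-f_k)$ for $k'\le c<k+L$\label{line:batch}
\State \Call{Solve}{$k'$, $L/2$, $(\vec{s}_c-\vec{d}_c)_{k'\le c<k+L}$}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let $\F$ be any field, and let $H\in\F^{t\times m}$ allow $r$-advice-sparse recovery in time $\tau$. Consider the $(n+m-1)t$ measurements $\Syn_k(f_M)$, $k\in\rng{n+m-1}$, each of which is $n$-sparse. From them, a factorization of any $n\times m$ matrix $M$ of rank $\le r$ can be computed
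\begin{enumerate}
\item in time $\tO(mrt+m\tau)$;
\item in time $\tO(mtr^{\omega-1}+r\tau)$, with at most $r$ calls to the sparse-recovery algorithm.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{Correctness:} We check the specification in the caption of Algorithm~\ref{alg:solve} by induction on $L$. For $L=1$, Lemma~\ref{lem:step} shows that Line~\ref{line:leaf} is a valid instance of advice-sparse recovery, and that the update produces state $k+1$. For $L>1$, the first recursive call reaches state $k'$. Since $\vec{s}_c-\vec{d}_c=\Syn_c(f-f_{k'})$, the second reaches state $k+L$. The top call therefore ends in state $N$. We output the coefficient vectors of the $x^{i_a}u_a$ and the $y^{j_a}v_a$ as the columns of $U$ and $V$, adding zero columns if the rank is below $r$.

\underline{(1):} Put $H_{\ell,j}=0$ for $j\notin\rng{m}$. A monomial $x^iy^j$ contributes $H_{\ell,j}$ to coordinate $\ell$ of the $(i+j)$-th syndrome. So~\eqref{eq:batch} gives
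\[\sum_{c\ge0}\Syn_{k+c}(f_{k'}-f_k)_\ell\,z^c
=\sum_{k_a<k'}p_a(z)\sum_{b}H_{\ell,\,j_a+b}\,v^{[k']}_{a,b}z^b
+\sum_{k_a<k}u_a^{[k]}(z)\sum_bH_{\ell,\,k-i_a+b}\,q_{a,b}z^b,\]
where a second subscript again denotes a coefficient. Line~\ref{line:batch} needs these $t$ polynomials only modulo $z^L$. It therefore reads $O(rL)$ coefficients of state $k'$, and makes at most $2rt$ multiplications of polynomials of degree $<L$. This takes time $\tO(Lrt)$.

At each of the $O(\log m)$ depths of the recursion, the values of $L$ sum to $N$. The calls with $L>1$ thus take time $\tO(mrt)$ in total. Each of the $N$ calls with $L=1$ takes time $\tau+\tO(t)$.

\underline{(2):} In Line~\ref{line:leaf}, first look for a vector $\vec{e}'$ supported in $E_k$ with $H\vec{e}'=\vec{s}_k$. This takes time $\tO(tr^{\omega-1})$ by Fact~\ref{fact:alg}. If $\vec{e}'$ exists, it equals $\vec{e}$, by the uniqueness in the definition of advice-sparse recovery. If it does not, we call the sparse-recovery algorithm. In that case $\vec{e}$ has a non-zero entry outside $E_k$, so some pivot has $k_a=k$. This happens for at most $r$ values of $k$.
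\end{proof}

\section{Twisted Power Sums}\label{sec:twisted}

This section provides a faster implementation of Line~\ref{line:batch} for Reed--Solomon measurements. Fix a non-zero $g\in\F$ of multiplicative order at least $m$. A \emph{skew polynomial} is a finite sum $P=\sum_\ell P_\ell(x)Z^\ell$ with $P_\ell\in\F[x]$. Multiplication is determined by the rule
\[Z\,h(x)=h(gx)\,Z.\]
Moving a power of $x$ across a power of $Z$ only rescales a coefficient. In particular, the multiples of $x^L$ form a two-sided ideal, and so do the multiples of $Z^t$. Reduction modulo $x$ is a homomorphism $P\mapsto\bar P$ onto the commutative ring $\F[Z]$.

\subsection{Multiplication}

The method of the next lemma is known. It appears for differential operators in~\cite{BBH12}, and for $g$ a root of unity in~\cite{CY24}. We give a proof because we assume only a lower bound on the order of $g$.

\begin{lemma}\label{lem:mult}
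Let $L,s\le4m$. Two skew polynomials of degree $<L$ in $x$ and degree $<s$ in $Z$ can be multiplied in time $\tO(Ls\min(L,s)^{\omega-2})$, and hence in time $\tO(Ls^{\omega-1})$.
\end{lemma}
\begin{proof}
We have $(x^iZ^\ell)(x^{i'}Z^{\ell'})=g^{\ell i'}x^{i+i'}Z^{\ell+\ell'}$. It follows that the linear map $x^iZ^\ell\mapsto x^\ell Z^i$ reverses the order of products. It exchanges the two degrees, so we may assume $L\ge s$.

Let $d=\min(L,\lceil m/2\rceil)$. Write the left factor as $\sum_bx^{bd}P^{(b)}$ and the right factor as $\sum_bQ^{(b)}x^{bd}$, where each sum has at most $8$ pieces, of degree $<d$ in $x$. It suffices to multiply two pieces $P$ and $Q$. Their product has coefficients
\[(PQ)_\ell(x)=\sum_{\ell'}P_{\ell'}(x)\,Q_{\ell-\ell'}(g^{\ell'}x).\]
Define a band matrix $\hat P$ by $\hat P_{c,c+\ell}=P_\ell(g^c)$ for $c,\ell\ge 0$, with all other entries zero. The displayed formula says that $\widehat{PQ}=\hat P\hat Q$.

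The points $g^c$ with $c<2d-1$ are distinct, as $2d-1\le m$. So $PQ$ can be interpolated from the first $2d-1$ rows of $\hat P\hat Q$. These involve $O(L)$ rows of $\hat P$ and $\hat Q$, which have bandwidth $s$. They can thus be computed with $O(L/s)$ products of $s\times s$ blocks. Evaluation and interpolation take time $\tO(Ls)$.
\end{proof}

\subsection{Adding Fractions}

Ordinary power sums are computed quickly by adding the fractions $e_a/(1-\gamma_aZ)$ along a binary tree. To do the same with skew polynomials we need common denominators, which the next lemma supplies. From here on all skew polynomials are taken modulo $x^L$, where $L\le4m$. Call $D$ \emph{normalized} if its coefficient of $Z^0$ is $1$. Such a $D$ is invertible as a skew power series in $Z$.

\begin{lemma}\label{lem:lcm}
Let $s_1,s_2\ge1$ and $s=s_1+s_2\le m$. Let $D_1,D_2$ be normalized, with $\deg_ZD_i=\deg\bar D_i=s_i$, and suppose that $\bar D_1$ and $\bar D_2$ are coprime. In time $\tO(Ls^{\omega-1})$ one can find normalized $B_1,B_2$ such that
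\[D_1B_1=D_2B_2,\qquad\deg_ZB_1\le s_2,\qquad\deg_ZB_2\le s_1,\qquad\bar B_1=\bar D_2.\]
\end{lemma}
\begin{proof}
We first solve a linear equation to increasing precision.

\begin{claim}
Given $d\le L$ and $W$ with $\deg_ZW<s$, in time $\tO(ds^{\omega-1})$ one can find $C_1,C_2$ with
\[D_1C_1-D_2C_2\equiv W\pmod{x^d},\qquad\deg_ZC_1<s_2,\qquad\deg_ZC_2<s_1.\]
\end{claim}
\begin{proof}
For $d=1$ this is a B\'ezout equation for coprime polynomials of degrees $s_1$ and $s_2$ in $\F[Z]$. It has a solution within the degree bounds, which can be found in time $\tO(s)$.

For $d>1$ let $d'=\lceil d/2\rceil$, and recursively find a solution $(C_1,C_2)$ modulo $x^{d'}$. Compute $W'$ such that
\[W-D_1C_1+D_2C_2\equiv W'x^{d'}\pmod{x^d}.\]
Here $\deg_ZW'<s$. Recursively find a solution $(C_1',C_2')$ for $W'$ modulo $x^{d-d'}$. Then the $C_i+C_i'x^{d'}$ solve the equation modulo $x^d$, because the unknowns multiply the $D_i$ on the right.

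Computing $W'$ uses $D_1$ and $D_2$ only modulo $x^d$, so it takes time $\tO(ds^{\omega-1})$ by Lemma~\ref{lem:mult}. The precisions at each depth of the recursion sum to at most $d$, which gives the time bound.
\end{proof}

Since both $D_i$ are normalized, $D_2-D_1=WZ$ for some $W$ with $\deg_ZW<s$. Apply the claim with $d=L$, and set $B_i=1+C_iZ$. Then $D_1B_1-D_2B_2=D_1-D_2+WZ=0$, and the degree bounds hold. Finally, $\bar D_1\bar B_1=\bar D_2\bar B_2$, so $\bar D_2$ divides $\bar B_1$. Comparing degrees and constant terms gives $\bar B_1=\bar D_2$.
\end{proof}

\begin{theorem}\label{thm:twisted}
Let $s\le t\le m$ and $L\le4m$. Let $\gamma_1,\ldots,\gamma_s\in\F$ be distinct and non-zero, and let $p_a,v_a\in\F[x]/(x^L)$ with $v_a(0)\ne0$. Then the $t$ polynomials
\[\sum_{a=1}^s\gamma_a^\ell\,p_a(x)\,v_a(g^\ell x)\bmod x^L,\qquad\ell\in\rng{t},\]
can be computed in time $\tO(Lt^{\omega-1})$.
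\end{theorem}
\begin{proof}
\underline{The generating function:} Let $w_a=\gamma_av_a(gx)/v_a(x)$, so that $w_a(0)=\gamma_a$. From $v_aw_aZ=\gamma_aZv_a$ we get $v_a(w_aZ)^\ell=\gamma_a^\ell Z^\ell v_a$. Therefore
\[F_a:=\sum_{\ell\ge0}\gamma_a^\ell\,p_a(x)v_a(g^\ell x)Z^\ell=p_av_a\,(1-w_aZ)^{-1}.\]
We must compute $\sum_aF_a$ modulo $Z^t$.

\underline{Summation:} Take a balanced binary tree with leaves $1,\ldots,s$. At a node with leaf set $I$ we compute $P_I$ and a normalized $D_I$ such that
\[\sum_{a\in I}F_a=P_ID_I^{-1},\qquad\deg_ZP_I<|I|,\qquad\deg_ZD_I=|I|,\qquad\bar D_I=\prod_{a\in I}(1-\gamma_aZ).\]
The formula for $F_a$ gives this at a leaf, in time $\tO(L)$. Suppose that the children of $I$ hold $(P_1,D_1)$ and $(P_2,D_2)$. The $\gamma_a$ are distinct and non-zero, so Lemma~\ref{lem:lcm} applies. Put
\[D_I=D_1B_1=D_2B_2,\qquad P_I=P_1B_1+P_2B_2.\]
Then $P_iD_i^{-1}=P_iB_iD_I^{-1}$ for $i=1,2$, and $\bar D_I=\bar D_1\bar D_2$. Together with the degree bounds on the $B_i$, this gives the four required properties. The node takes time $\tO(L|I|^{\omega-1})$. As $\omega\ge2$, the whole tree takes time $\tO(Ls^{\omega-1})$.

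\underline{Expansion:} Let $(P,D)$ be the pair at the root. Start from $Y=1$ and iterate $Y\gets Y(2-DY)$. In any ring, $1-DY(2-DY)=(1-DY)^2$, so each step doubles the precision in $Z$. Thus $O(\log t)$ products modulo $Z^t$ give $D^{-1}$, and one more gives $PD^{-1}$. Each takes time $\tO(Lt^{\omega-1})$ by Lemma~\ref{lem:mult}.
\end{proof}

\section{Fast Recovery from the Fewest Measurements}\label{sec:main}

\subsection{The Main Theorem}

The two measurement sets below are those of~\cite[Section~5.3]{FS12}. The first consists of the parity checks of Roth's code~\cite{Rot91}.

\begin{construction}\label{con:meas}
Let $|\F|\ge n+m$. Fix a non-zero $g\in\F$ of order at least $m$, and distinct non-zero $\alpha_0,\ldots,\alpha_{n+m-2}\in\F$. Define $H\in\F^{2r\times m}$ by $H_{\ell,j}=g^{\ell j}$, and for $\ell\in\rng{2r}$ put
\[\sigma_\ell(x)=f(x,g^\ell x)=\sum_k\Syn_k(f)_\ell\,x^k.\]
Let $n_k=\min(k+1,\,n,\,n+m-1-k)$ be the number of entries of $M$ on its $k$-diagonal.
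\begin{itemize}
\item $\mathcal{D}$ consists of the $n$-sparse measurements $\Syn_k(f)_\ell$, for $k\in\rng{n+m-1}$ and $\ell<\min(2r,n_k)$.
\item $\mathcal{B}$ consists of the rank-one measurements $\sigma_\ell(\alpha_c)$, for $\ell\in\rng{2r}$ and $c<n+m-1-2\ell$.
\end{itemize}
Each set has $2r(n+m-1)-2r(2r-1)=2r(n+m-2r)$ elements.
\end{construction}

The elements $g$ and $\alpha_c$ are part of the description of the measurements, and are given to the algorithm.

\begin{theorem}\label{thm:main}
A factorization of any $n\times m$ matrix of rank $\le r$ can be computed deterministically, in time $\tO(mr^{\omega-1})$, from each of the following:
\begin{enumerate}
\item the polynomials $\sigma_0,\ldots,\sigma_{2r-1}$;
\item the measurements $\mathcal{D}$;
\item the measurements $\mathcal{B}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1) we run Algorithm~\ref{alg:solve} with $t=2r$, and implement its two main lines as follows.

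\underline{Line~\ref{line:leaf}:} This is Reed--Solomon decoding with erasures. We must only avoid a search through all $m$ positions on every diagonal. Let $E=E_k$, let $J$ be the set of non-zero positions of $\vec{e}$ outside $E$, and let $\nu=\lfloor r-|E|/2\rfloor$. By Lemma~\ref{lem:step}, $|J|\le\nu$. We know $\eta_\ell=\sum_je_jg^{\ell j}$ for $\ell<2r$. Form $\Gamma(z)=\prod_{j\in E}(z-g^j)=\sum_c\Gamma_cz^c$. One polynomial multiplication gives the numbers
\[\sum_c\Gamma_c\,\eta_{\ell+c}=\sum_{j\in J}e_j\Gamma(g^j)\,g^{\ell j},\qquad\ell<2r-|E|.\]
These are at least $2\nu$ terms of a sequence whose minimal polynomial is $\prod_{j\in J}(z-g^j)$, since each $e_j\Gamma(g^j)$ is non-zero. We compute that polynomial in time $\tO(r)$.

If it is constant, then $J$ is empty. Otherwise we find $J$ by evaluating it at $g^0,\ldots,g^{m-1}$, in time $\tO(m)$. By Lemma~\ref{lem:step}, this is needed on at most $r$ diagonals. Finally, $|E\cup J|\le2r$, so Fact~\ref{fact:alg}(3) gives the entries of $\vec{e}$ in time $\tO(r)$. All executions of the line together take time $\tO(mr)$.

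\underline{Line~\ref{line:batch}:} We need $(f_{k'}-f_k)(x,g^\ell x)$ modulo $x^{k+L}$, for $\ell\in\rng{2r}$. By~\eqref{eq:batch}, this polynomial equals $x^kT_\ell(x)+(g^\ell x)^k\,T'_\ell(g^\ell x)$, where
\[T_\ell(x)=\sum_{k_a<k'}(g^{j_a})^\ell\,p_a(x)\,v_a^{[k']}(g^\ell x),\qquad
T'_\ell(y)=\sum_{k_a<k}(g^{-i_a})^\ell\,q_a(y)\,u_a^{[k]}(g^{-\ell}y).\]
The $g^{j_a}$ are distinct, and so are the $g^{-i_a}$. The polynomials $v_a^{[k']}$ and $u_a^{[k]}$ that occur have non-zero constant terms. So Theorem~\ref{thm:twisted}, applied once with $g$ and once with $g^{-1}$, gives the first $L$ coefficients of every $T_\ell$ and $T'_\ell$ in time $\tO(Lr^{\omega-1})$. Summing over the recursion gives $\tO(mr^{\omega-1})$, which proves~(1).

\underline{(2):} If $n_k<2r$, the $n_k$ given power sums determine the $k$-diagonal, and hence its remaining power sums. By Fact~\ref{fact:alg}(3) this takes time $\tO(r)$ for each diagonal. Now apply~(1).

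\underline{(3):} We follow the interpolation argument of~\cite[Theorem~5.10]{FS12}, and find the $\sigma_\ell$ in order. Suppose that $\sigma_0,\ldots,\sigma_{\ell-1}$ are known. As in (2), they determine the syndromes of the first $\ell$ and the last $\ell$ diagonals, each of which has at most $\ell$ entries. Only two of these diagonals are new at this step, so this takes time $\tO(r)$.

We now know the lowest $\ell$ and the highest $\ell$ coefficients of $\sigma_\ell$. The rest of $\sigma_\ell$ is $x^\ell$ times a polynomial with $n+m-1-2\ell$ coefficients. Since the $\alpha_c$ are non-zero, the measurements give that many values of this polynomial, and we interpolate it in time $\tO(m)$. All the $\sigma_\ell$ are found in time $\tO(mr)$, and we apply~(1).
\end{proof}

\subsection{Consequences}\label{sec:consequences}

Small fields are handled by simulating an extension, with the same loss in the number of measurements as in~\cite{FS12}.

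\begin{corollary}
Let $\F=\F_q$ and $e=\lceil\log_q(n+m)\rceil$. There are explicit sets of $2er(n+m-2r)$ measurements that are $n$-sparse, and of $2e^2r(n+m-2r)$ measurements of rank at most one, from each of which $n\times m$ matrices of rank $\le r$ can be factored in time $\tO(mr^{\omega-1})$.
\end{corollary}
\begin{proof}
Use Construction~\ref{con:meas} over an extension $\K$ of degree $e$, fixed together with the measurements. Expand in an $\F$-basis $\beta_1,\ldots,\beta_e$ of $\K$. A measurement over $\K$ becomes $e$ measurements over $\F$ with no larger support. If $\vec{a}=\sum_i\beta_i\vec{a}_i$ and $\vec{b}=\sum_j\beta_j\vec{b}_j$, then $\vec{a}^\top M\vec{b}=\sum_{i,j}\beta_i\beta_j\,\vec{a}_i^\top M\vec{b}_j$, which gives the rank-one version. An operation in $\K$ costs $e^{O(1)}$ operations in $\F$. Our analysis applies to the decomposition of Lemma~\ref{lem:normal} taken over $\F$, so the factors returned have entries in $\F$.
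\end{proof}

When a matrix is given explicitly, we can take the measurements ourselves.

\begin{corollary}
Let $\F$ be as in Construction~\ref{con:meas}.
\begin{enumerate}
\item Let $\mathcal{C}$ be the kernel of $\mathcal{D}$. Given $C+M$, with $C\in\mathcal{C}$ and $M$ of rank $\le r$, one can factor $M$ in time $\tO(nm+mr^{\omega-1})$, and output $C$ in time $\tO(nmr^{\omega-2})$.
\item Given the $z$ non-zero entries of a matrix that is promised to have rank $\le r$, one can factor it deterministically in time $\tO(z+mr^{\omega-1})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Fact~\ref{fact:alg}(3) to each diagonal. This computes the syndromes of a matrix with $z$ non-zero entries in time $\tO(z+mr)$. Then use Theorem~\ref{thm:main}. In (1), multiplying out the factors takes a further $O(nmr^{\omega-2})$ operations.
\end{proof}

Part (2) may be compared with the rank algorithms of Cheung, Kwok and Lau~\cite{CKL13}, which need no promise but are randomized. Our last consequence is a standard code concatenation, arranged so that the measurements keep rank one.

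\begin{corollary}
Suppose that $g$ has order at least $5m$. There is an explicit list of at most $80mr$ measurements of rank at most one, from which $n\times m$ matrices of rank $\le r$ can be factored in time $\tO(mr^{\omega-1})$ even if a $1/64$ fraction of the values is changed arbitrarily.
\end{corollary}
\begin{proof}
Let $p=\lceil2m/r\rceil$, so that $4m\le2rp\le5m$. For $b\in\rng{p}$, let $M_b$ be the $2r\times4r$ matrix with entries $f(g^{2rb+i},g^{2rb+j})$. Measure $f_{M_b}(g^c,g^{c'})$ for $c<4r$ and $c'<8r$. Each $M_b$ is $M$ multiplied by fixed matrices on the left and right, so these $32r^2p\le80mr$ measurements have rank at most one.

For each $b$, decode the rows and then the columns of the array of values by Fact~\ref{fact:alg}(4), using arbitrary values when a decoder fails. If at most $1/16$ of the array is wrong, then at most a quarter of the rows fail, and we obtain $M_b$. Hence at most a quarter of the $M_b$ come out wrong. The entry $(i,i+\ell)$ of $M_b$ is $\sigma_\ell(g^{2rb+i})$. We therefore have $2rp$ values of each $\sigma_\ell$, at most a quarter of them wrong, and $\deg\sigma_\ell<rp$. Decode once more and apply Theorem~\ref{thm:main}. The decoding steps take time $\tO(mr)$.
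\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

In this section $\F$ is infinite and $m=n$. Let $\Lambda$ be the span of a set of measurements. A \emph{decoder of cost $S$} is a finite algebraic computation tree that receives the values of these measurements on any $M$ of rank $\le r$, and outputs $U,V\in\F^{n\times r}$ with $UV^\top=M$. It may use constants, the four arithmetic operations and zero tests. On each such input it makes at most $S$ multiplications and divisions, and never divides by zero.

We combine several classical techniques. These are Strassen's expansion of a computation to second order~\cite{Str73}, its use along a generic path to bound problems in linear algebra (compare~\cite{BKL91}), and degeneration by quadratic weights~\cite{Str87}. Chen and Ye~\cite{CY24} applied Sch\"onhage's inequality to band matrices in their lower bound for skew multiplication. In our setting the input is redundant and the output is not unique, and the first subsection deals with these two points.

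\subsection{From Decoders to Bilinear Maps}

Here $\Lambda$ is arbitrary. Run a decoder of cost $S$ on $M=\mathbf{U}\mathbf{V}^\top$, where $\mathbf{U}$ and $\mathbf{V}$ are $n\times r$ matrices of indeterminates. It follows the same path as on a dense open set of values of $(\mathbf{U},\mathbf{V})$. So it never divides by the zero function, and its outputs satisfy $UV^\top=M$ identically. Choose a point $(U_0,V_0)$, with both matrices of rank $r$, at which all non-zero intermediate results are defined and non-zero. Substitute $\mathbf{U}=U_0+A$ and $\mathbf{V}=V_0+B$. Then
\[M=U_0V_0^\top+X+AB^\top,\qquad\text{where }X=AV_0^\top+U_0B^\top,\]
and every intermediate result $h$ is a power series in the entries of $A$ and $B$. We write $h_d$ for its homogeneous part of degree $d$.

\begin{lemma}\label{lem:jet}
There is a space $\mathcal{P}$, spanned by at most $S$ products of two linear forms in $(A,B)$, with the following property. For every linear combination $h$ of intermediate results, some $\lambda\in\Lambda$ satisfies
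\[h_1=\lambda(X)\qquad\text{and}\qquad h_2\in\lambda(AB^\top)+\mathcal{P}.\]
\end{lemma}
\begin{proof}
The property holds for inputs and constants, and is preserved by linear combinations. For a product $h=h'h''$ we have
\[h\equiv h'_0h''+h''_0h'-h'_0h''_0+h'_1h''_1\]
modulo terms of degree at least $3$. So it suffices to add $h'_1h''_1$ to $\mathcal{P}$. For a quotient $h'=h/h''$ we add the same product, and solve the same congruence for $h'$, using $h''_0\ne0$.
\end{proof}

A factorization of a rank-$r$ matrix into factors with $r$ columns is unique up to an invertible $r\times r$ matrix. After multiplying the outputs by constant matrices, we may therefore assume that their constant terms are $U_0$ and $V_0$. Then
\[U=(U_0+A)G,\qquad V=(V_0+B)G^{-\top}\]
for some $G$. Since $U_0+A$ has a left inverse over the power series ring, $G$ is a matrix of power series, and $G_0=I$. Writing $G_1=G_1(A,B)$ for its linear part, we get
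\begin{equation}\label{eq:linear}
U_1=A+U_0G_1,\qquad V_1^\top=B^\top-G_1V_0^\top.
\end{equation}
The next lemma will pay for removing $G_1$.

\begin{lemma}\label{lem:rect}
$\R(\mm{n,r,r})\le8S$.
\end{lemma}
\begin{proof}
As $\Lambda$ is arbitrary, we may change bases in this proof so that $U_0=V_0=\binom{I}{0}$. For an $r\times r$ matrix $C$, let $\phi(C)=G_1(U_0C,0)$ and $\psi(C)=G_1(0,V_0C^\top)$. These two choices of $(A,B)$ give the same $X$, and hence the same $U_1$ by Lemma~\ref{lem:jet}. By~\eqref{eq:linear}, $C=\psi(C)-\phi(C)$.

Let $Y$ be an $(n-r)\times r$ matrix of variables, and substitute $A=\binom{C}{Y}$ and $B=0$. Now $AB^\top=0$, so the entries of $U_2$ lie in the span of $S$ products of linear forms. The lower block of $U$ is $YG$, and the part of it that is bilinear in $Y$ and $C$ is $Y\phi(C)$. The bilinear part of a product of two linear forms has rank at most $2$. Thus $(Y,C)\mapsto Y\phi(C)$ has rank at most $2S$.

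Substituting $A=0$ and $B=\binom{C^\top}{Y}$, and looking at $V$, shows in the same way that $(Y,C)\mapsto Y\psi(C)^\top$ has rank at most $2S$. Its trilinear form is $\sum_{i,a,b}Y_{i,a}\,\psi(C)_{b,a}\,Y'_{i,b}$. With $Y$ and $Y'$ exchanged, this is the trilinear form of $(Y,C)\mapsto Y\psi(C)$, which therefore has the same rank. Hence $YC=Y\psi(C)-Y\phi(C)$ has rank at most $4S$. The lemma follows because $n\le2(n-r)$.
\end{proof}

\begin{lemma}\label{lem:bilinear}
There is a subspace $\Lambda'\subseteq\Lambda$ of dimension at least $r(2n-r)$ such that the bilinear map $(A,B)\mapsto(\lambda(AB^\top))_{\lambda\in\Lambda'}$ has rank at most $34S$.
\end{lemma}
\begin{proof}
Let $W=UV_0^\top+U_0V^\top$. Its entries are linear combinations of outputs. Comparing homogeneous parts in $UV^\top=M$, and using~\eqref{eq:linear}, gives
\[W_1=X,\qquad W_2=AB^\top-U_1V_1^\top=(U_1G_1)V_0^\top-U_0(G_1B^\top).\]
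Up to transposition, each product in parentheses is an instance of $\mm{n,r,r}$ on matrices of linear forms. By Lemma~\ref{lem:rect}, the entries of $W_2$ lie in a space $\mathcal{P}'$ spanned by $16S$ products of linear forms. Define
\[\Lambda'=\{\lambda\in\Lambda:\lambda(AB^\top)\in\mathcal{P}+\mathcal{P}'\}.\]
Taking the bilinear parts of these $17S$ products gives the bound on the rank.

Let $\mu$ be any linear form on $n\times n$ matrices. Lemma~\ref{lem:jet}, applied to $h=\mu(W)$, gives $\lambda\in\Lambda$ with $\lambda(X)=\mu(X)$ and $\lambda(AB^\top)\in\mu(W_2)+\mathcal{P}$. This $\lambda$ lies in $\Lambda'$. So every linear form on the space $\{AV_0^\top+U_0B^\top: A,B\in\F^{n\times r}\}$ is the restriction of an element of $\Lambda'$. That space has dimension $r(2n-r)$.
\end{proof}

\subsection{Degeneration to Independent Matrix Products}

We will obtain only some of the entries of each matrix product. A covering argument shows that this is enough.

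\begin{lemma}\label{lem:partial}
Let $T$ be a direct sum of copies of $\mm{r,r,r}$. Let $T_Q$ be the map that computes only a subset $Q$ of the output entries of $T$. Then $\BR(T_Q)\ge|Q|\,r^{\omega_0-2}$.
\end{lemma}
\begin{proof}
Suppose there are $p$ copies, and let $\delta=|Q|/(pr^2)>0$. The power $T^{\otimes d}$ is the direct sum of $p^d$ copies of $\mm{r^d,r^d,r^d}$, and $T_Q^{\otimes d}$ computes a $\delta^d$ fraction of its outputs. Permutations of the copies, the rows and the columns are symmetries of $T^{\otimes d}$, and they act transitively on its outputs. By a union bound, $\lceil\delta^{-d}(1+d\ln(pr^2))\rceil$ random images of $Q^d$ cover all the outputs with positive probability. With Fact~\ref{fact:sch} we get
\[(pr^{\omega_0})^d\le\BR(T^{\otimes d})\le\lceil\delta^{-d}(1+d\ln(pr^2))\rceil\cdot\BR(T_Q)^d.\]
Take $d$-th roots and let $d\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lower}
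Let $\F$ be infinite and $1\le r\le n/2$. Every decoder for $n\times n$ matrices of rank $\le r$, whose input is one of the three listed in Theorem~\ref{thm:main}, has cost $S\ge nr^{\omega_0-1}/120$.
\end{theorem}
\begin{proof}
Each of these inputs is a linear function of the syndromes. So on each diagonal, the coefficient of $M_{i,j}$ in a form $\lambda\in\Lambda$ is the value at $g^j$ of a polynomial of degree $<2r$. On a diagonal where $\lambda$ is not identically zero, it therefore has at most $2r-1$ zero coefficients. Let $\Lambda'$ be as in Lemma~\ref{lem:bilinear}.

\underline{Leading positions lie in a band:} Let $K=2n^2$, and give position $(i,j)$ the weight
\[w(i,j)=K^2(i+j)+K(i^2+j^2)+i.\]
The weights are distinct. They order the positions first by diagonal and then by $|i-j|$. The \emph{leading position} of $\lambda\ne0$ is its non-zero position of least weight. If this is $(i,j)$ with $i\neq j$, then $\lambda$ vanishes at the $|i-j|-1$ positions of that diagonal lying strictly between $(i,j)$ and $(j,i)$. Hence $|i-j|\le2r$.

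\underline{Degeneration:} By Gaussian elimination, $\Lambda'$ has a basis with distinct leading positions and with leading coefficients $1$. Let $Q$ be the set of these positions, so that $|Q|\ge r(2n-r)\ge3nr/2$. The weight has the form $w(i,j)=w'(i)+w''(j)$. Multiply row $i$ of $A$ by $\varepsilon^{w'(i)}$, and row $j$ of $B$ by $\varepsilon^{w''(j)}$, where $\varepsilon$ is an indeterminate. The basis form with leading position $(i,j)$ becomes
\[\varepsilon^{w(i,j)}\bigl((AB^\top)_{i,j}+O(\varepsilon)\bigr).\]
So the map $(A,B)\mapsto((AB^\top)_{i,j})_{(i,j)\in Q}$ has border rank at most $34S$.

\underline{Independent products:} On $Q$, the difference $\lfloor i/r\rfloor-\lfloor j/r\rfloor$ lies in $\{-2,\ldots,2\}$. It is therefore constant on some $Q'\subseteq Q$ with $|Q'|\ge3nr/10$. The $r\times r$ blocks of $AB^\top$ with this offset use disjoint sets of rows of $A$, and disjoint sets of rows of $B$. After incomplete blocks are padded, they form a direct sum of copies of $\mm{r,r,r}$. Lemma~\ref{lem:partial} now gives $34S\ge\frac{3}{10}nr^{\omega_0-1}$, and the theorem follows.
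\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Other Measurements}
Theorem~\ref{thm:lower} concerns the Reed--Solomon measurements. For arbitrary measurements, Lemma~\ref{lem:rect} still gives a lower bound of $\Omega(nr+r^{\omega_0})$. This matches our algorithm up to a factor $n^{o(1)}$ when $r=n^{o(1)}$ or $r=n^{1-o(1)}$. For intermediate ranks, can some other set of $O(nr)$ measurements be decoded, on every input, at the cost of one rectangular product $\mm{n,r,r}$?

\paragraph{Bit Complexity}
Our bounds count field operations. Over finite fields of size polynomial in $n$, they also bound the number of bit operations. We make no claim about the size of intermediate numbers over $\mathbb{Q}$, or about numerical stability over $\mathbb{R}$.

\paragraph{Tensors}
The tensor decoder of~\cite{FS12} recovers matrices whose sides are exponentially long in the order of the tensor, so even their factors are too large to write down. Can the same measurements be decoded, into a succinct representation of the tensor, in time polynomial in their number?

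\end{document}
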